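# FROM $\log n$ TO $\sqrt{\log n}$ WITHOUT SEMIDEFINITE CONSTRAINTS: VERTEX COVER AND SPARSEST CUT IN THE SHERALI–ADAMS HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programs approximate Vertex Cover within $2-\Omega(1/\sqrt{\log n})$ and Sparsest Cut within $O(\sqrt{\log n})$. The corresponding guarantees for linear programs have $\log n$ in place of $\sqrt{\log n}$, up to a factor $\log\log n$. We show that the Sherali–Adams linear programming hierarchy passes from the weaker guarantees to the stronger ones as its level $r$ grows. For weighted Vertex Cover, large $n$, and $\ln^2 n\le r\le\sqrt n$, the integrality gap is at most $2-\Omega(\sqrt{\log r}/(\log n\log\log n))$. For fixed $0<\delta<1$, level $n^\delta$ has gap at most $2-\Omega_\delta(\sqrt{\log\log n/\log n})$. Georgiou, Magen, Pitassi, and Tourlakis showed that no constant number of rounds of the semidefinite system $LS_+$ improves on the order of this second term. For Min UnCut and uniform Sparsest Cut we bound the gap by $O(\log n/\sqrt{\log r})$ for all $64\le r\le n$, which interpolates between the bounds of Leighton–Rao and Arora–Rao–Vazirani. For general demands we obtain $O_\delta(\sqrt{\log n})$ at level $n^\delta$. This follows from a local-to-global theorem: an $n$-point metric whose subsets of at most $n^\delta$ points are of negative type has Euclidean distortion $O_\delta(\sqrt{\log n})$, which is optimal.

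**Key words.** vertex cover, sparsest cut, integrality gap, Sherali–Adams hierarchy, metric embeddings

**AMS subject classifications.** 68W25, 90C05, 90C22, 46B85

## 1. Introduction.

In the Vertex Cover problem we are given a graph with nonnegative weights on its $n$ vertices, and we seek a lightest set of vertices meeting every edge. Rounding the standard linear program (LP) gives a factor of 2, and a recent preprint [24] proves that achieving any smaller constant is NP-hard. What distinguishes one method from another is therefore how far below 2 it gets as a function of $n$.

On this scale LPs and semidefinite programs (SDPs) have been far apart. Arguments based on edge and odd-cycle inequalities give $2-\Omega(\log\log n/\log n)$ [7, 19], while the SDP of Karakostas [15] gives $2-\Omega(1/\sqrt{\log n})$. Cut problems show the same pattern. For uniform Sparsest Cut the LP of Leighton and Rao [17] loses $O(\log n)$, and the SDP of Arora, Rao, and Vazirani [3] loses $O(\sqrt{\log n})$. The SDP bound extends to Min UnCut [1] and to general demands [8], and it is nearly tight for that SDP even with uniform demands [25].

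Lift-and-project hierarchies allow one to ask whether semidefiniteness is what accounts for the difference. Continuing a program of Arora et al. [2], Georgiou, Magen, Pitassi, and Tourlakis [12] studied the semidefinite Lovász–Schrijver system $LS_+$. They proved that its gap for Vertex Cover is at least $2-O(\sqrt{\log\log n/\log n})$ after any constant number of rounds. They also pointed out that $LS_+$ is incomparable with the linear hierarchy of Sherali and Adams [27], for which a gap of $2-\epsilon$ survives $n^{\delta(\epsilon)}$ levels [9]. These bounds leave open whether Sherali–Adams can reach the square-root scale at all with, say, $n^{0.01}$ levels.

We prove that it can, and that the improvement starts much earlier. For large $n$ and $\ln^2n\le r\le n$, the gap of level $r$ for Vertex Cover is at most

$$2-\Omega\left(\frac{1}{\sqrt A\,(\ln 2A)^{3/2}}\sqrt{\frac{\ln L}{L}}\right),\qquad\text{where } A=\frac{\ln n}{\ln r},\quad L=\ln\frac{16n}{r}$$

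(Theorem 1). This improves on $2-\Omega(\log\log n/\log n)$ as soon as $\log r\gg(\log\log n)^4$. At $r=n^\delta$ it reaches the order at which constant-round $LS_+$ is stopped by [12]. For $r\ge n^\delta$ it matches, and slightly improves, the trade-off that Manurangsi and Trevisan [18] obtained from the sum-of-squares hierarchy.

For Min UnCut and uniform Sparsest Cut we prove a gap of at most $O(\log n/\sqrt{\log r})$ whenever $64\le r\le n$ (Theorem 2). For general demands we prove $O_\delta(\sqrt{\log n})$ at level $n^\delta$, by showing that a metric whose $n^\delta$-point subsets are of negative type has Euclidean distortion $O_\delta(\sqrt{\log n})$ (Theorem 3). The best earlier bound we know for Sparsest Cut at level $r$ is $O(\log(n/r))$, due to Charikar, Makarychev, and Makarychev [10]. It is still of order $\log n$ at level $n^{0.99}$.

The closest earlier work is that of O'Donnell and Schramm [23] and of Hopkins, Schramm, and Trevisan [14]. They discovered that Sherali–Adams detects spectral information, and [14] used this to beat the factor $1/2$ for Max Cut at level $n^\delta$. The latter paper also asks whether LPs of subexponential size can avoid the $\log n$ loss in certifying expansion. Our Lemma 2 is a form of their random-walk argument. Combined with Gaussian rounding in the obvious way, it loses a factor $A\sqrt{\log n}$, which is useless until $r$ exceeds $\exp(\sqrt{\log n})$. Our main technical contribution reduces $A$ to roughly $\sqrt A$. For Vertex Cover we smooth the LP solution by an entropy-regularized projection, and then show that the resulting vectors have small Gaussian width on every small ball.

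**Organization of the paper.** Section 2 collects definitions and tools, and section 3 sketches the argument. Section 4 proves the bound for Vertex Cover, and section 5 treats cut problems. Section 6 lists what remains open. Two tools are proved in the appendices.

## 2. Definitions, notation, and tools.

The letter $C$ denotes an absolute constant that may change from line to line. We always write $A=\ln n/\ln r$, so $A\ge1$ when $r\le n$.

**2.1. The Sherali–Adams relaxations.** A *level-$r$ solution* on variables $f_1,\dots,f_n\in\{-1,1\}$ assigns a probability distribution to every set of at most $r$ variables, consistently under taking marginals. We write $\tilde{\mathbb E}$ and $\tilde{\Pr}$ for expectations and probabilities in these distributions. The solutions form a polytope whose description has size $\exp(O(r\log(2n/r)))$. Conditioning on the value of one variable gives a solution of level $r-1$.

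A *literal* is an element of $\mathcal X=\{\pm1,\dots,\pm n\}$, and $f_{-i}=-f_i$. Put

$$d(p,q)=\tilde{\Pr}[f_p\ne f_q],\qquad K(p,q)=\tilde{\mathbb E}[f_pf_q]=1-2d(p,q).\tag{1}$$

For $r\ge3$, $d$ satisfies the triangle inequality. The level-$r$ relaxations are as follows.

- Vertex Cover: minimize the weighted sum of $y_i=\tilde{\Pr}[f_i=1]$, subject to $\tilde{\Pr}[f_i=f_j=-1]=0$ for every edge $ij$.
- Min UnCut: minimize the weighted sum of $d(i,-j)$ over the edges $ij$.
- Sparsest Cut: minimize $\sum \mathrm{cap}_{ij}\,d(i,j)/\sum\mathrm{dem}_{ij}\,d(i,j)$. In the uniform case all demands equal 1.

The *integrality gap* is the largest ratio between the integral optimum and the relaxed optimum over instances with $n$ vertices.

A semimetric is of *negative type* if its square root is Euclidean. Since $d(i,j)=\tilde{\mathbb E}(f_i-f_j)^2/4$, the semimetric in (1) is of negative type on every set of at most $r$ points.

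**2.2. Locally positive semidefinite matrices.**

DEFINITION 1. *A symmetric matrix $K$ with unit diagonal is* $r$-PSD *if all its principal submatrices of order at most $r$ are positive semidefinite.*

The matrix in (1) is an example. We write $Q(a,b)=a^{T}Kb$ and $Q(a)=Q(a,a)$, and $e_p$ denotes a standard basis vector. The form $Q$ can be negative, but Maurey's sampling argument limits by how much. See [16] for a related approximate Cauchy–Schwarz inequality.

LEMMA 1. *Let $K$ be $r$-PSD with $r\ge2$. If $u$ has at most one nonzero coordinate, then $Q(u-a)\ge-4\|a\|_1^2/r$ for every vector $a$.*

*Proof.* Assume $a\neq0$. Let $\xi=\|a\|_1\,\mathrm{sign}(a_z)e_z$, where $z$ is chosen with probability $|a_z|/\|a\|_1$. Let $\hat a$ be the mean of $r-1$ independent copies of $\xi$. Then $u-\hat a$ has at most $r$ nonzero coordinates, so

$$0\le\mathbb E\,Q(u-\hat a)=Q(u-a)+\frac{\|a\|_1^2-Q(a)}{r-1}.$$

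The entries of $K$ lie in $[-1,1]$, so the last term is at most $2\|a\|_1^2/(r-1)\le4\|a\|_1^2/r$. ∎

The next lemma adapts the doubling argument of [23, 14]. It is proved in Appendix A.

LEMMA 2. *Let $32\le r\le n$, and let $K$ be $r$-PSD of order at most $n$. Let $\pi$ be a positive probability vector, and let $B$ satisfy $\pi_xB_{xy}=\pi_yB_{yx}$ and $\sum_y|B_{xy}|\le1$. If*

$$a(B):=\sum_{x,y}\pi_xB_{xy}K(x,y)\ge\frac18,$$

*then the spectral radius of $B$ is at least $e^{-7A}$.*

**2.3. Reversible chains.** A *chain* on a finite set is specified by a positive probability vector $\pi$ and symmetric weights $w(p,q)\ge0$ for $p\ne q$. It is the continuous-time process $X_t$ that starts from $\pi$ and jumps from $p$ to $q$ at rate $w(p,q)/\pi_p$. It is stationary and reversible. For a function $c$ of two states we abbreviate $\sum_{p\ne q}w(p,q)c(p,q)$ to $\sum wc$. If $c$ vanishes on the diagonal, then $\mathbb E\,c(X_0,X_t)/t\to\sum wc$ as $t\to0$.

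FACT 1. *Let $d$ be a semimetric on at most $2n$ points, $n\ge4$. Every chain satisfies $\mathbb E\,d(X_0,X_t)^2\le16e^2\ln(2n)\,t\sum wd^2$.*

This follows from a theorem of Naor, Peres, Schramm, and Sheffield [21]: for $s\ge2$, a stationary reversible discrete-time chain $Z_k$, and a map $F$ into $\ell_s$,

$$\mathbb E\|F(Z_k)-F(Z_0)\|_s^2\le16(s-1)\,k\;\mathbb E\|F(Z_1)-F(Z_0)\|_s^2 .$$

Take $s=\ln(2n)$ and $F(p)=(d(p,z))_z$, so that $d(p,q)\le\|F(p)-F(q)\|_s\le e\,d(p,q)$. Apply the inequality to $Z_j=X_{jt/k}$ and let $k\to\infty$.

**2.4. Gaussian width and independent sets.** Let $g$ be a standard Gaussian vector. The *width* of a finite set $T$ of vectors is $\mathbb E\max_{u\in T}\langle g,u\rangle$. For unit vectors it is at most $\sqrt{2\ln|T|}$. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information.

FACT 2. *If the random vector $\xi$ is a function of a discrete random variable $Z$, then $\mathbb E\langle g,\xi\rangle\le\sqrt{2I(g;Z)\,\mathbb E\|\xi\|^2}$.*

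Indeed, a distribution with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to the standard Gaussian. Hence $\mathbb E\|\mathbb E[g\mid Z]\|^2\le2I(g;Z)$, and Cauchy–Schwarz gives the fact.

LEMMA 3. *Let $H$ be a graph with a unit vector $v_i$ at each vertex, and let $k\ge8$ be an integer. Let $T_i$ be the set of vectors $(-1)^\ell v_j$ such that $H$ has a walk of length $\ell\le k$ from $i$ to $j$. Suppose that every $T_i$ lies within distance 1 of $v_i$ and has width at most $W$. Put $\sigma=\max(1,2W/k)$. Then $H$ has a random independent set that contains each vertex with probability at least $e^{-4\sigma^2}/8$.*

This is a variant of the structure theorem of [3], and we prove it in Appendix B. That the theorem survives with much less than the $\ell_2^2$ triangle inequalities was shown in [22]. Maximizing Gaussian projections over balls is familiar from [26], and [8, Theorem 3] has a tail bound of the same shape. Using the lemma with $\sigma$ growing slowly, in the spirit of Halperin [13], produces the factor $\sqrt{\ln L}$ in our bound. That factor is not specific to LPs.

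## 3. Overview of the proof.

The hard case for Vertex Cover is a solution with all $y_i$ within $\epsilon$ of $1/2$. Then $d(i,-j)\le2\epsilon$ on every edge, and we must find an independent set carrying a $3\epsilon$ fraction of the weight. Lemma 3 would supply it if we had vectors. However, $K$ is only $r$-PSD and need not be a Gram matrix.

We obtain vectors by duality. If no suitable vectors exist, there is a chain on the literals under which every odd function decays quickly. By Lemma 2, the correlation $K(X_0,X_t)$ must then be small by time $O(A)$. So any bound on how fast this correlation can fall yields vectors, at the price of a factor $A$ in squared distance. The triangle inequality is one such bound, and it gives $\|v_p-v_q\|^2=O(A\,d(p,q))$. Balls of radius $\tau\approx1/A$ are then mapped to sets of constant diameter. Their width could be as large as $\sqrt{\log n}$, however, and Lemma 3 would only handle $\epsilon\approx1/(A\sqrt{\log n})$.

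To do better, we replace each literal $p$ by a distribution $\mu_p$ of high entropy whose average is close to $e_p$ in the form $Q$. We then apply duality to these averages. The optimality conditions for $\mu_p$ show that one quantity $s(p,q)$ controls both $\|v_p-v_q\|^2$ and the relative entropy between $\mu_p$ and $\mu_q$.

Now let $Y$ be the literal that maximizes a Gaussian projection over a ball of radius $\tau$, and reveal $N$ samples from $\mu_Y$. Because the local distributions are distributions of signs, the samples locate $Y$ up to an $s$-error of about $\tau/\sqrt N$. The squared uncertainty in $v_Y$ is therefore about $A\tau/\sqrt N$, while the samples carry only about $\tau\sqrt N\log n$ information. The product of the two does not depend on $N$. Summing over dyadic $N$ bounds the width by about $\tau\sqrt{A\log n}\approx\sqrt{\log r}$. Up to powers of $\ln 2A$, the ball behaves as though it had $r$ points.

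## 4. Main theorem.

LEMMA 4. *Let $r\le n$ and $\tau=1/(400A)$, and suppose that $r\ge64/\tau^2$ and $r\ge192\ln(2n)$. For every level-$r$ solution there are unit vectors $v_p$, with $v_{-p}=-v_p$, such that for every literal $x$ the set $\{v_p:d(x,p)\le\tau\}$ lies within distance 1 of $v_x$ and has width at most*

$$C\tau\sqrt{A\ln n}\,(\ln2A)^{3/2}.$$

We first deduce the bound for Vertex Cover.

THEOREM 1. *There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $\ln^2n\le r\le n$. With $L=\ln(16n/r)$, the integrality gap of level $r$ for weighted* Vertex Cover *is at most $2-2\epsilon$, where*

$$\epsilon=\frac{c_0\sqrt{\ln L}}{\Lambda},\qquad\Lambda=\sqrt{AL}\,(\ln2A)^{3/2}.$$

*Proof.* We begin with two estimates:

$$\epsilon A\le Cc_0,\qquad\epsilon\le2c_0L^{-1/4}.\tag{2}$$

The first is clear if $r\ge\sqrt n$, since then $A\le2$. If $r<\sqrt n$, it follows from $A/L\le2/\ln r$ and $\ln L\le\ln r$. The second follows from $\ln L\le\sqrt L$.

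Fix a feasible solution and let

$$I_0=\{i:y_i<\tfrac12-\epsilon\},\qquad U=\{i:|y_i-\tfrac12|\le\epsilon\}.$$

We will construct a random independent set $I_*\subseteq U$ that contains each vertex of $U$ with probability at least $3\epsilon$. This suffices. Every edge has $y_i+y_j\ge1$, so $I_0\cup I_*$ is independent and its complement is a vertex cover. A vertex of $U$ lies in this cover with probability at most $1-3\epsilon\le(2-2\epsilon)y_i$. A vertex outside $I_0\cup U$ has $1\le(2-2\epsilon)y_i$.

*Conditioning.* This step follows [6, 18]. Let $M=72n/r$. As long as some $i$ has more than $M$ vertices $j$ with $|\mathrm{Cov}(f_i,f_j)|\ge1/2$, sample $f_i$ from its current marginal and condition on the result. Stop after at most $\lfloor r/2\rfloor$ steps, and call the run *successful* if no such $i$ remains.

A step lowers the expected variance of $f_j$ by $\mathrm{Cov}(f_i,f_j)^2/\mathrm{Var}(f_i)$. It therefore lowers the expectation of $\sum_j\mathrm{Var}(f_j)$ by at least $M/4$. So the expected number of steps is at most $4n/M=r/18$, and the run fails with probability at most $1/6$.

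The outcome is a feasible solution of level $r'=\lceil r/2\rceil$. Denote its marginals by $y'$ and its semimetric by $d'$. Then $\mathbb E\,y_i'=y_i$. Put

$$I_1=\{i\in U:y_i'<\tfrac12-10\epsilon\},\qquad U'=\{i\in U:|y_i'-\tfrac12|\le10\epsilon\}.$$

*Rounding.* Suppose that the run is successful. Let $A'=\ln n/\ln r'\le2A$ and $\tau=1/(400A')$. Since $r\ge\ln^2n$, we have $A'^2\le4r/\ln^2r$. Hence Lemma 4 applies at level $r'$ once $n$ is large. Let $v_p$ be the vectors it provides, let $H$ be the graph induced on $U'$, and let $k=\lfloor\tau/(20\epsilon)\rfloor$. By (2), $k\ge8$ if $c_0$ is small.

An edge $ij$ of $H$ has $d'(i,-j)=y_i'+y_j'-1\le20\epsilon$. A walk of length $\ell\le k$ from $i$ to $j$ therefore has

$$d'(i,(-1)^\ell j)\le\tau.\tag{3}$$

Thus the set $T_i$ of Lemma 3 lies within distance 1 of $v_i$.

We claim that its width is at most $C\tau\Lambda$. If $r<\sqrt n$, then $\ln n\le2L$, and the claim follows from Lemma 4. If $r\ge\sqrt n$, note that (3) gives $|\mathrm{Cov}(f_i,f_j)|\ge1-2\tau-20\epsilon\ge1/2$. Hence $|T_i|\le2M$, and the width is at most $C\sqrt L$. This proves the claim, because now $\tau\ge1/1600$.

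In Lemma 3 we thus have $2W/k\le C\epsilon\Lambda=Cc_0\sqrt{\ln L}$. For small $c_0$ this gives $4\sigma^2\le4+\frac14\ln L$. We obtain a random independent set $I_2\subseteq U'$ containing each vertex of $U'$ with probability at least $e^{-4}L^{-1/4}/8$. By (2), this is at least $18\epsilon$. If the run fails, put $I_2=\emptyset$.

*Accounting.* The set $I_*=I_1\cup I_2$ is independent, because every neighbor of $I_1$ has $y'>\frac12+10\epsilon$. Fix $i\in U$, and let $\alpha=\Pr[i\in I_1]$ and $\alpha'=\Pr[i\in U']$. If $\alpha\ge3\epsilon$, we are done. Otherwise $\alpha<3\epsilon\le1/12$, and

$$\epsilon\ge\mathbb E[y_i'-\tfrac12]\ge-\frac\alpha2-10\epsilon\alpha'+10\epsilon(1-\alpha-\alpha').$$

This gives $1-\alpha-2\alpha'\le1/4$, so $\alpha'\ge1/3$. With probability at least $1/6$, then, the run succeeds and $i\in U'$. Hence $\Pr[i\in I_2]\ge3\epsilon$. ∎

**4.1. Proof of Lemma 4.** We state the duality step in a form that will also serve in section 5. Let $\mathcal X$ be any set of at most $2n$ elements with a fixed-point-free involution $p\mapsto-p$. Call a matrix $K$ on $\mathcal X$ *odd* if $K(-p,q)=-K(p,q)$.

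DEFINITION 2. *A symmetric function $c\ge0$ with $c(-p,-q)=c(p,q)$ is* admissible *for $K$ if every chain on $\mathcal X$ satisfies, for all $t>0$,*

$$\mathbb E[1-K(X_0,X_t)]\le\frac12+t\sum wc.$$

LEMMA 5. *Let $32\le r\le n$, let $K$ be odd and $r$-PSD, and let $c$ be admissible for $K$. There are unit vectors $v_p$ with $v_{-p}=-v_p$ and $\|v_p-v_q\|^2\le43A\,c(p,q)$ for all $p,q$.*

Lemma 5 is proved in section 4.2. We now construct an admissible function for the matrix $K$ in (1).

Let $\beta=24\ln(2n)$, so that $r\ge8\beta$. For each literal $p$, choose a distribution $\mu_p$ on $\mathcal X$ that minimizes

$$Q(e_p-\mu)+\frac2\beta\sum_z\mu(z)\ln\mu(z).$$

Make the choices so that $\mu_{-p}(z)=\mu_p(-z)$. The objective is 0 at $\mu=e_p$, and entropy is at most $\ln(2n)$, so

$$Q(e_p-\mu_p)\le\frac1{12}.\tag{4}$$

Define

$$s(p,q)=Q(e_p-e_q,\mu_p-\mu_q),\qquad J(p,q)=\mathrm{KL}(\mu_p\|\mu_q)+\mathrm{KL}(\mu_q\|\mu_p).$$

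CLAIM 1. *We have $J(p,q)\le2\beta\,s(p,q)$ and $Q(\mu_p-\mu_q)\le s(p,q)\le4d(p,q)$.*

*Proof.* The function $t\ln t$ has derivative $-\infty$ at 0, so $\mu_p$ has full support. The first-order condition says that $\ln\mu_p(z)-\beta Q(e_p-\mu_p,e_z)$ does not depend on $z$. Subtract the condition for $q$, multiply by $\mu_p(z)-\mu_q(z)$, and sum over $z$. The result is

$$s(p,q)=Q(\mu_p-\mu_q)+J(p,q)/\beta.$$

In particular $Q(\mu_p-\mu_q)\le s(p,q)$. By Lemma 1 and Pinsker's inequality,

$$Q(\mu_p-\mu_q)\ge-\frac4r\|\mu_p-\mu_q\|_1^2\ge-\frac4rJ(p,q)\ge-\frac{J(p,q)}{2\beta}.$$

This gives the bound on $J$. Finally, $|K(p,z)-K(q,z)|\le2d(p,q)$ for every $z$ and $\|\mu_p-\mu_q\|_1\le2$, so $s\le4d$. ∎

CLAIM 2. *The function $c=\frac32(s+64/r)$ is admissible.*

*Proof.* It has the required symmetries and is nonnegative by Claim 1. Fix a chain, let $q_z$ be its total jump rate at $z$, and put $R(t)=\mathbb E\,Q(\mu_{X_0}-\mu_{X_t})$.

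By reversibility, $(X_0,X_{2t})$ can be sampled by drawing $z$ from $\pi$ and running two independent copies of the chain from $z$ for time $t$. Let $a_z=\mathbb E[\mu_{X_t}-\mu_z\mid X_0=z]$. Expanding $Q$ gives

$$R(2t)=2R(t)-2\,\mathbb E_z Q(a_z).$$

The chain leaves $z$ within time $t$ with probability at most $\min(1,tq_z)$, so $\|a_z\|_1\le2\min(1,tq_z)$. Lemma 1 now yields

$$\frac{R(2t)}{2t}\le\frac{R(t)}t+\frac{16}r\,\mathbb E_z\frac{\min(1,tq_z)^2}{t}.$$

Sum this over $t=T/2,T/4,\dots$. For fixed $q$, the terms $\min(1,tq)^2/t$ form two geometric series with total at most $4q$. Since $\mathbb E_zq_z=\sum_{p\ne q}w(p,q)$, we obtain

$$\frac{R(T)}T\le\sum_{p\ne q}w(p,q)\Big(Q(\mu_p-\mu_q)+\frac{64}r\Big)\le\frac23\sum wc.\tag{5}$$

Next write $e_p-e_q=a_1+a_2+a_3$, where $a_1=e_p-\mu_p$, $a_2=\mu_p-\mu_q$, and $a_3=\mu_q-e_q$. Each $a_i-a_j$ has $\ell_1$ norm at most 4. By Lemma 1 and (4),

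$$2-2K(p,q)=3\sum_iQ(a_i)-\sum_{i<j}Q(a_i-a_j)\le\frac12+3Q(\mu_p-\mu_q)+\frac{192}r.$$

As $r\ge384$, we get $1-K(p,q)\le\frac12+\frac32Q(\mu_p-\mu_q)$. Together with (5), this proves the claim. ∎

Lemma 5 and the hypothesis $64/r\le\tau^2$ now give unit vectors with $v_{-p}=-v_p$ and

$$\|v_p-v_q\|^2\le65A\,(s(p,q)+\tau^2).\tag{6}$$

Fix a literal $x$ and let $\mathcal B=\{p:d(x,p)\le\tau\}$. For $p\in\mathcal B$, Claim 1 and (6) give $\|v_p-v_x\|^2\le325A\tau<1$.

It remains to bound the width. Put $\lambda=\ln(1/\tau)$. The next claim uses the local distributions themselves, and not only the fact that $K$ is $r$-PSD.

CLAIM 3. *Let $1\le N\le r-2$, let $\mu$ be a distribution on literals, and let $\hat\mu$ be the empirical distribution of $N$ independent samples from $\mu$. Then*

$$\mathbb E\max_{p\in\mathcal B}|Q(e_p-e_x,\mu-\hat\mu)|\le12\tau\sqrt{\lambda/N}.$$

*Proof.* Let $z_1,\dots,z_N$ be the samples, let $\eta_1,\dots,\eta_N$ be independent uniform signs, and put $S=\frac1N\sum_i\eta_if_{z_i}$. By the standard symmetrization inequality, the left side is at most

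$$2\,\mathbb E\max_{p\in\mathcal B}\big|\tilde{\mathbb E}[(f_p-f_x)S]\big|.$$

Let $\theta=\sqrt{2\lambda/N}$. In the local distribution of $f_p,f_x,f_{z_1},\dots,f_{z_N}$ we have

$$\big|\tilde{\mathbb E}[(f_p-f_x)S]\big|\le2\tau\theta+2\,\tilde{\mathbb E}(|S|-\theta)_+ .$$

By consistency of the local distributions, the right side does not depend on $p$. For any fixed values of the $f_{z_i}$, Hoeffding's inequality gives

$$\mathbb E_\eta(|S|-\theta)_+\le\int_\theta^\infty2e^{-Nt^2/2}\,dt\le\frac{2\tau}{N\theta}\le\tau\theta.$$

The total is at most $8\tau\theta\le12\tau\sqrt{\lambda/N}$. ∎

We finish by chaining with mutual information, a method developed in [4]. Let $Y\in\mathcal B$ maximize $\langle g,v_Y\rangle$, with ties broken by a fixed order. Given $g$, draw $z_1,z_2,\dots$ independently from $\mu_Y$. Write $Z_N=(z_1,\dots,z_N)$, and let $\hat\mu$ be its empirical distribution. Let $Y'$ be a conditionally independent copy of $Y$ given $Z_N$. We consider only $N\le2/\tau^2$, so that $N\le r-2$.

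The variables $Y$ and $Y'$ are exchangeable given $Z_N$. For $N\ge1$ this gives

$$\mathbb E\,s(Y,Y')=2\,\mathbb E\,Q(e_Y-e_{Y'},\mu_Y-\hat\mu)\le4\,\mathbb E\max_{p\in\mathcal B}|Q(e_p-e_x,\mu_Y-\hat\mu)|.$$

Apply Claim 3 conditionally on $Y$. For $N=0$, use instead $s(Y,Y')\le8\tau$. In both cases

$$\mathbb E\,s(Y,Y')\le s_N:=70\tau\sqrt{\lambda/(N+1)}.\tag{7}$$

This has two consequences. First, convexity of relative entropy and Claim 1 give

$$I(Y;z_{N+1}\mid Z_N)=\mathbb E\,\mathrm{KL}\big(\mu_Y\,\big\|\,\mathbb E[\mu_{Y'}\mid Z_N]\big)\le\tfrac12\,\mathbb E\,J(Y,Y')\le\beta s_N.$$

By data processing and the chain rule,

$$I(g;Z_N)\le I(Y;Z_N)\le140\,\beta\tau\sqrt{\lambda N}.\tag{8}$$

Second, let $m_N=\mathbb E[v_Y\mid Z_N]$. Since $\tau^2\le s_N$, (6) and (7) give

$$\mathbb E\|v_Y-m_N\|^2=\tfrac12\,\mathbb E\|v_Y-v_{Y'}\|^2\le65A\,s_N.\tag{9}$$

Let $N$ run through $0,1,2,4,\dots,N_*$, where $N_*$ is the power of two in $[\tau^{-2},2\tau^{-2})$. This sequence has $O(\lambda)$ terms. Let $N<N'$ be consecutive terms. The difference $m_{N'}-m_N$ is a function of $Z_{N'}$, and its second moment is at most the left side of (9). Since $N'\le2(N+1)$, Fact 2, (8), and (9) give

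$$\mathbb E\langle g,m_{N'}-m_N\rangle\le C\tau\sqrt{A\beta\lambda}.$$

The remainder $v_Y-m_{N_*}$ is a function of $(Y,Z_{N_*})$, and $I(g;Y,Z_{N_*})=I(g;Y)\le\ln(2n)$. As $s_{N_*}\le70\tau^2\sqrt\lambda$, Fact 2 and (9) bound its contribution by $C\tau\sqrt{A\beta\lambda}$ as well. Finally, $m_0$ is constant, so $\mathbb E\langle g,m_0\rangle=0$. Adding these terms gives

$$\mathbb E\langle g,v_Y\rangle\le C\tau\sqrt{A\beta}\,\lambda^{3/2}.$$

Since $\beta\le C\ln n$ and $\lambda\le C\ln2A$, Lemma 4 follows. ∎

**4.2. Proof of Lemma 5: From chains to vectors.** The argument uses the duality between spectral gaps and embeddings; see Naor [20], who also combines it with inequalities such as Fact 1.

The Gram matrices of families of unit vectors with $v_{-p}=-v_p$ form a compact convex set. By the minimax theorem, it suffices to show for all weights $w\ge0$ that

$$m:=\min_v\frac12\sum_{p\ne q}w(p,q)\|v_p-v_q\|^2\le\frac{43}2A\sum wc.\tag{10}$$

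By averaging, we may assume that $w(p,q)=w(q,p)=w(-p,-q)$.

Radial projection onto the unit sphere does not increase distances between points outside the open unit ball. So $m$ is unchanged if we require only $\|v_p\|\ge1$. This relaxed SDP is strictly feasible. Its dual provides numbers $m_p=m_{-p}\ge0$ with sum $m$ such that

$$\frac12\sum_{p\ne q}w(p,q)(z_p-z_q)^2\ge\sum_pm_pz_p^2\qquad\text{whenever }z_{-p}=-z_p.\tag{11}$$

Adding $\eta$ to every $w(p,-p)$ and $2\eta$ to every $m_p$ preserves (11). It changes $\sum m_p$ and $\sum wc$ by amounts that vanish with $\eta$. We may therefore assume that all $m_p$ are positive.

Consider the chain with $\pi_p=m_p/m$ and weights $w/m$, and let $P_t$ be its transition matrix. It preserves odd functions, and by (11) its eigenvalues on them lie in $[0,e^{-t}]$. Choose one representative from each pair $\{p,-p\}$. In these coordinates $P_t$ acts on odd functions by the matrix

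$$B_{pq}=P_t(p,q)-P_t(p,-q).$$

This matrix satisfies the hypotheses of Lemma 2 with the probability vector $2\pi$, and $a(B)=\mathbb E\,K(X_0,X_t)$.

Take $t=8A$. The spectral radius of $B$ is less than $e^{-7A}$, so $a(B)<1/8$. Admissibility now gives

$$\frac78<\frac12+\frac{8A}m\sum wc.$$

Hence $m<\frac{64}3A\sum wc$, which implies (10). ∎

## 5. Cut problems.

For cut problems a Lipschitz map into Euclidean space is enough, and Fact 1 takes the place of the smoothing.

LEMMA 6. *Let $32\le r\le n$, and let $K$ be odd and $r$-PSD on a set of at most $2n$ elements. Let $d$ be a semimetric with $d(-p,-q)=d(p,q)$ and $1-K\le2d$. There are unit vectors with $v_{-p}=-v_p$ and*

$$\|v_p-v_q\|\le C\frac{\ln n}{\sqrt{\ln r}}\,d(p,q).$$

*Proof.* We have $1-K\le2d\le\frac12+2d^2$. By Fact 1, the function $c=32e^2\ln(2n)\,d^2$ is admissible. Apply Lemma 5. ∎

THEOREM 2. *For $64\le r\le n$, the integrality gaps of level $r$ for* Min UnCut *and for uniform* Sparsest Cut *are $O(\log n/\sqrt{\log r})$.*

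*Proof.* For Min UnCut, apply Lemma 6 to (1) and cut by a random hyperplane. An edge $ij$ is left uncut with probability at most $\frac12\|v_i-v_{-j}\|$, which gives the bound.

For Sparsest Cut, let $x,y,z$ be independent uniform vertices and let $\Delta=\mathbb E\,d(x,y)>0$. Every $\ell_1$ semimetric is a nonnegative combination of cuts. So it suffices to find an $\ell_1$ semimetric $d_1\le d$ with $\mathbb E\,d_1(x,y)=\Omega(\Delta\sqrt{\log r}/\log n)$.

Suppose first that a ball $S$ of radius $\Delta/4$ contains at least half of the vertices. The average distance to its center is at least $\Delta/2$, so $\mathbb E\,d(x,S)\ge\Delta/4$. Then $d_1(x,y)=|d(x,S)-d(y,S)|$ has average at least $\Delta/8$.

Otherwise $\Pr[d(x,y)>\Delta/4]\ge1/2$. Put $\Delta'=\Delta/8$. Let $\mathcal X$ be the set of ordered pairs $(x,x')$ with $d(x,x')\ge\Delta'$, and let the involution reverse a pair. Define

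$$K((x,x'),(y,y'))=\frac{d(x,y')+d(x',y)-d(x,y)-d(x',y')}{2\sqrt{d(x,x')\,d(y,y')}}.$$

On any $r$ vertices there are vectors $u_x$ with $\|u_x-u_y\|^2=d(x,y)$. There $K$ is the Gram matrix of the normalized differences $u_x-u_{x'}$. So $K$ is odd and $\lfloor r/2\rfloor$-PSD. These differences have squared norm at least $\Delta'$, and hence

$$2-2K((x,x'),(y,y'))\le\frac{\|(u_x-u_{x'})-(u_y-u_{y'})\|^2}{\Delta'}\le\frac{2\,(d(x,y)+d(x',y'))}{\Delta'}.$$

Apply Lemma 6 with parameters $n^2$ and $\lfloor r/2\rfloor$ and with the semimetric $(d(x,y)+d(x',y'))/(2\Delta')$. We get unit vectors $V(x,x')=-V(x',x)$ that are $\Gamma/\Delta'$-Lipschitz in each argument, where $\Gamma=O(\log n/\sqrt{\log r})$.

Let $\chi(t)=\min(1,\max(0,t/\Delta'-1))$. Put $F(x,z)=\chi(d(x,z))V(x,z)$ on $\mathcal X$, and $F=0$ elsewhere. Then $F$ is antisymmetric and $(\Gamma+1)/\Delta'$-Lipschitz in each argument. Define

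$$d_0(x,y)=\mathbb E_z\|F(x,z)-F(y,z)\|.$$

This is an average of Euclidean semimetrics, so it is an $\ell_1$ semimetric. By antisymmetry, $2\chi(d(x,y))=\|F(x,y)-F(y,x)\|$, and this is at most

$$\|F(x,y)-F(x,z)\|+\|F(x,z)-F(y,z)\|+\|F(y,z)-F(y,x)\|.$$

Each of the three terms has expectation $\mathbb E\,d_0(x,y)$, while $\mathbb E\,2\chi(d(x,y))\ge1$. Hence $\mathbb E\,d_0\ge1/3$, and we take $d_1=\Delta'd_0/(\Gamma+1)$. ∎

THEOREM 3. *Fix $0<\delta\le1$. Let $d$ be a metric on $n\ge2$ points such that every subset of at most $n^\delta$ points is of negative type. Then $d$ embeds into Euclidean space with distortion $O_\delta(\sqrt{\log n})$. Consequently, level $\lceil n^\delta\rceil$ has integrality gap $O_\delta(\sqrt{\log n})$ for* Sparsest Cut *with general demands, provided that $n^\delta\ge3$.*

The Hamming cube shows that the distortion bound is optimal [11]. The hypothesis also cannot be relaxed to allow local distortion $1+\eta$ for a fixed $\eta>0$: for $\delta<1$, the global distortion can then be of order $\log n$ [10].

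*Proof.* Let $r=\lfloor n^\delta\rfloor$. We may assume that $r\ge32$, since otherwise $n$ is bounded in terms of $\delta$. Then $A\le2/\delta$. Put $T=e^{7A}$ and $\kappa=1/(64T)$.

CLAIM 4. *For every $\Delta>0$ there is a map $\phi$ into Euclidean space such that $\|\phi(x)-\phi(y)\|^2\le d(x,y)/\Delta$ for all $x,y$, and $\|\phi(x)-\phi(y)\|^2\ge\kappa$ whenever $d(x,y)\ge\Delta$.*

*Proof.* Suppose not. By the minimax theorem, there is a symmetric distribution $\nu$ on the pairs with $d\ge\Delta$ such that every map obeying the upper bounds has $\mathbb E_\nu\|\phi(x)-\phi(y)\|^2\le\kappa$. Maximizing this expectation is a strictly feasible SDP. Its dual gives symmetric weights $w\ge0$ with $\sum wd\le\kappa\Delta$ and

$$\sum_{x,y}w(x,y)(z_x-z_y)^2\ge\sum_{x,y}\nu(x,y)(z_x-z_y)^2\qquad\text{for all }z.\tag{12}$$

Let $\pi$ be the average of the uniform distribution and the marginal of $\nu$. Define operators, self-adjoint in $L^2(\pi)$, by

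$$(Gz)_x=\frac1{\pi_x}\sum_yw(x,y)(z_x-z_y),\qquad(Dz)_x=\frac1{4\pi_x}\sum_y\nu(x,y)(z_x-z_y).$$

Let $P=e^{-TG}$ and $B=PDP$. The matrix $P$ is stochastic, and the rows of $D$ have $\ell_1$ norm at most 1, so the same holds for the rows of $B$. By (12), $0\preceq D\preceq G/4$. Hence $0\preceq B\preceq\frac14Ge^{-2TG}$, and the spectral radius of $B$ is at most $1/(8eT)<e^{-7A}$.

Let $K=e^{-d/\Delta}$, taken entrywise. By Schoenberg's theorem, $K$ is $r$-PSD. Also $\bar d=1-K$ is a metric with $\bar d\le d/\Delta$. Let $P_x$ be row $x$ of $P$, and let $b_x=\sum_yP_{xy}\bar d(x,y)$. Summing $\bar d$ over the jumps of the chain $(\pi,w)$ up to time $T$ shows that $\sum_x\pi_xb_x\le T\kappa=1/64$. Hence $\mathbb E_\nu b_x\le1/32$.

Take $X,X'\sim P_x$ and $Y,Y'\sim P_y$, all independent. By the triangle inequality,

$$Q(P_x-P_y)=\mathbb E\big[2\bar d(X,Y)-\bar d(X,X')-\bar d(Y,Y')\big]\ge2\bar d(x,y)-4b_x-4b_y.$$

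Therefore

$$a(B)=\frac18\,\mathbb E_\nu\,Q(P_x-P_y)\ge\frac18\Big(2-\frac2e-\frac14\Big)\ge\frac18,$$

contradicting Lemma 2. ∎

We combine the scales by Assouad's method [5]. Let $\phi_j$ be the map of Claim 4 for $\Delta=2^j$. By Schoenberg's theorem there is a Euclidean map $\psi_j$ with

$$\|\psi_j(x)-\psi_j(y)\|^2=1-\exp(-\|\phi_j(x)-\phi_j(y)\|^2).$$

This is at most $\min(1,d(x,y)/2^j)$, and it is at least $\kappa/2$ when $d(x,y)\ge2^j$. Translate each $\psi_j$ so that it vanishes at a common base point, and let $\Phi=\bigoplus_{j\in\mathbb Z}2^{j/4}\psi_j$. Then

$$\frac\kappa3\sqrt{d(x,y)}\le\|\Phi(x)-\Phi(y)\|^2\le7\sqrt{d(x,y)}.\tag{13}$$

The upper bound is the sum of two geometric series. The lower bound comes from the index $j$ with $d(x,y)/2<2^j\le d(x,y)$.

Chang, Naor, and Ren [8, section 1.1] prove the following. Let $0<\gamma<1$, and suppose that an $n$-point metric has an injective map $\Phi$ into Hilbert space such that $d(x,y)\le\gamma\,d(x,z)$ implies $\|\Phi(x)-\Phi(y)\|\le\frac12\|\Phi(x)-\Phi(z)\|$. Then its Euclidean distortion is $O_\gamma(\sqrt{\log n})$. By (13), the hypothesis holds with $\gamma=(\kappa/84)^2$, which is bounded below in terms of $\delta$. This proves the embedding statement.

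For Sparsest Cut, apply it to the semimetric (1) on the vertices, after identifying points at distance zero. Euclidean metrics are nonnegative combinations of cu, so one of these cuts has the required ratio. ∎

## 6. Discussion and open problems.

Table 1 places the results next to the classical bounds. They concern the strength of relaxations. The LPs have superpolynomial size once $r$ grows, so they are not a faster route to the SDP guarantees.

TABLE 1. *Upper bounds on integrality gaps for large $n$, with $0<\delta<1$ fixed.*

| Relaxation | Vertex Cover | Uniform Sparsest Cut |
|---|---|---|
| Classical LPs [7, 19, 17] | $2-\Omega\big(\frac{\log\log n}{\log n}\big)$ | $O(\log n)$ |
| SDPs with triangle inequalities [15, 3] | $2-\Omega\big(\frac1{\sqrt{\log n}}\big)$ | $O(\sqrt{\log n})$ |
| Level $r$, for $\ln^2n\le r\le\sqrt n$ | $2-\Omega\big(\frac{\sqrt{\log r}}{\log n\log\log n}\big)$ | $O\big(\frac{\log n}{\sqrt{\log r}}\big)$ |
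| Level $n^\delta$ | $2-\Omega_\delta\Big(\sqrt{\frac{\log\log n}{\log n}}\Big)$ | $O_\delta(\sqrt{\log n})$ |

We have not shown that the dependence on $r$ is optimal. There are metrics whose $r$-point subsets embed isometrically in $\ell_1$ but which require distortion $\Omega(\log n/(\log r+\log\log n))$ globally [10]. It is natural to ask whether $\sqrt{\log r}$ can be replaced by $\log r$ in Theorems 1 and 2, at least while $\log r\le\sqrt{\log n}$. If so, the SDP guarantees would already be reached at level $\exp(\sqrt{\log n})$.

For general demands, Claim 4 loses a factor exponential in $A$, which is why Theorem 3 is stated for fixed $\delta$. We do not know whether $O(\log n/\sqrt{\log r})$ holds there for all $r$.

Finally, our comparison with $LS_+$ is between worst-case gaps. It does not say that Sherali–Adams is at least as strong on every graph. Nor do we know whether $n^\delta$ levels, for a fixed $\delta<1$, can improve on the constant-round semidefinite bound of [12] by more than a constant factor in the lower-order term.

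## Appendix A. Proof of Lemma 2.

Let $B_z$ be row $z$ of $B$ and let $b_z=Q(e_z,B_z)$, so that $a(B)=\sum_z\pi_zb_z$. Lemma 1 gives

$$Q(B_z)-b_z^2=Q(b_ze_z-B_z)\ge-4/r.$$

Since $\pi_xB_{xz}=\pi_zB_{zx}$, we have $a(B^2)=\sum_z\pi_zQ(B_z)$. Jensen's inequality now yields

$$a(B^2)\ge a(B)^2-4/r.$$

Powers of $B$ inherit the symmetry condition and the bound on row norms. By induction, $a(B^k)\ge2\cdot16^{-k}$ for every power of two $k$ with $16^k\le r/2$. Let $k$ be the largest such power. Then $k\ge(\log_2r-1)/8\ge(\log_2r)/10$.

Let $\rho$ be the spectral radius of $B$. The matrix $S_{xy}=\sqrt{\pi_x/\pi_y}\,(B^k)_{xy}$ is symmetric and similar to $B^k$, so its Frobenius norm is at most $\sqrt n\,\rho^k$. The matrix with entries $\sqrt{\pi_x\pi_y}\,K(x,y)$ has Frobenius norm at most 1, and its inner product with $S$ is $a(B^k)$. Thus $16^{-k}\le\sqrt n\,\rho^k$, and

$$\rho\ge\tfrac1{16}\,n^{-1/(2k)}\ge2^{-4-5A}\ge e^{-7A}.\qquad∎$$

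## Appendix B. Proof of Lemma 3.

Define

$$h_i(g)=\max\big\{(-1)^\ell\langle g,v_j\rangle-\sigma\ell\big\},$$

where the maximum is over all walks that start at $i$, have length $\ell\le k$, and end at some $j$. Call $i$ *tame* if $\langle g,u-v_i\rangle<\sigma k$ for all $u\in T_i$. Our set is

$$I=\{i:\ i\text{ is tame and }h_i(g)>h_i(-g)+\sigma\}.$$

If $i$ is tame, every walk of length $k$ scores less than the empty walk. So $h_i(g)$ is attained by a walk of length at most $k-1$. Prefixing that walk with an edge $ji$ shows that $h_j(-g)\ge h_i(g)-\sigma$. Hence every neighbor $j$ of a vertex $i\in I$ has $h_j(-g)>h_i(-g)$. This cannot hold in both directions along an edge, so $I$ is independent.

By symmetry, the set $E=\{g:h_i(g)\ge h_i(-g)\}$ has Gaussian measure at least $1/2$. Every $u\in T_i$ has $\langle u,v_i\rangle\ge1/2$. Adding $2\sigma v_i$ to $g$ therefore raises $h_i(g)$ by at least $\sigma$ and lowers $h_i(-g)$ by at least $\sigma$. So $h_i(g)>h_i(-g)+\sigma$ throughout $E+2\sigma v_i$.

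The likelihood ratio of a Gaussian shift by $2\sigma v_i$ has second moment $e^{4\sigma^2}$. By Cauchy–Schwarz,

$$\Pr[g\in E+2\sigma v_i]\ge\Pr[g\in E]^2\,e^{-4\sigma^2}\ge\tfrac14e^{-4\sigma^2}.$$

Finally, $g\mapsto\max_{u\in T_i}\langle g,u-v_i\rangle$ is 1-Lipschitz and has mean at most $W\le\sigma k/2$. By Gaussian concentration, $i$ fails to be tame with probability at most

$$e^{-\sigma^2k^2/8}\le e^{-8\sigma^2}\le\tfrac18e^{-4\sigma^2}.$$

Subtracting gives $\Pr[i\in I]\ge\frac18e^{-4\sigma^2}$. ∎

## REFERENCES

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev, *$O(\sqrt{\log n})$ approximation algorithms for min UnCut, min 2CNF deletion, and directed cut problems*, in Proc. STOC, 2005, pp. 573–581.

[2] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis, *Proving integrality gaps without knowing the linear program*, Theory Comput., 2 (2006), pp. 19–51.

[3] S. Arora, S. Rao, and U. Vazirani, *Expander flows, geometric embeddings and graph partitioning*, J. ACM, 56 (2009).

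[4] A. Asadi, E. Abbe, and S. Verdú, *Chaining mutual information and tightening generalization bounds*, in Proc. NeurIPS, 2018.

[5] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[6] B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, in Proc. FOCS, 2011.

[7] R. Bar-Yehuda and S. Even, *A local-ratio theorem for approximating the weighted vertex cover problem*, Ann. Discrete Math., 25 (1985).

[8] A. Chang, A. Naor, and K. Ren, *Random zero sets with local growth guarantees*, arXiv:2410.21931; extended abstract in Proc. STOC, 2025.

[9] M. Charikar, K. Makarychev, and Y. Makarychev, *Integrality gaps for Sherali–Adams relaxations*, in Proc. STOC, 2009, pp. 283–292.

[10] M. Charikar, K. Makarychev, and Y. Makarychev, *Local global tradeoffs in metric embeddings*, SIAM J. Comput., 39 (2010).

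[11] P. Enflo, *On the nonexistence of uniform homeomorphisms between $L_p$-spaces*, Ark. Mat., 8 (1969).

[12] K. Georgiou, A. Magen, T. Pitassi, and I. Tourlakis, *Integrality gaps of $2-o(1)$ for vertex cover SDPs in the Lovász–Schrijver hierarchy*, SIAM J. Comput., 39 (2010), pp. 3553–3570.

[13] E. Halperin, *Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs*, SIAM J. Comput., 31 (2002), pp. 1608–1623.

[14] S. B. Hopkins, T. Schramm, and L. Trevisan, *Subexponential LPs approximate Max-Cut*, in Proc. FOCS, 2020; arXiv:1911.10304.

[15] G. Karakostas, *A better approximation ratio for the vertex cover problem*, ACM Trans. Algorithms, 5 (2009).

[16] P. K. Kothari and A. D. Lin, *An approximate Cauchy–Schwarz inequality and improved bounds for Sherali–Adams refutation of semirandom CSPs*, arXiv:2608.18048, 2026.

[17] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999), pp. 787–832.

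[18] P. Manurangsi and L. Trevisan, *Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems*, arXiv:1807.09898, 2018.

[19] B. Monien and E. Speckenmeyer, *Ramsey numbers and an approximation algorithm for the vertex cover problem*, Acta Inform., 22 (1985), pp. 115–123.

[20] A. Naor, *Comparison of metric spectral gaps*, Anal. Geom. Metr. Spaces, 2 (2014), pp. 1–52.

[21] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, *Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces*, Duke Math. J., 134 (2006), pp. 165–197.

[22] A. Naor, Y. Rabani, and A. Sinclair, *Quasisymmetric embeddings, the observable diameter, and expansion properties of graphs*, J. Funct. Anal., 227 (2005), pp. 273–303.

[23] R. O'Donnell and T. Schramm, *Sherali–Adams strikes back*, in Proc. CCC, 2019; arXiv:1812.09967.

[24] OpenAI, *The factor-two hardness threshold for vertex cover*, preprint, github.com/openai/math, 2026.

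[25] OpenAI, *Near-square-root logarithmic integrality gaps for uniform sparsest cut*, preprint, github.com/openai/math, 2026.

[26] T. Rothvoss, *Lecture notes on the ARV algorithm for sparsest cut*, arXiv preprint, 2016.

[27] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990), pp. 411–430.
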